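# DUALITY FOR m REAL BILINEAR CONSTRAINTS OF MINIMAL RANK AT LEAST m + 8

Claude

*Autonomous unpublished manuscript*

This article asks how far Theorem 8 of Fradkov's paper [1] can be carried when the number of forms is arbitrary.

Let $F, G_1,\dots,G_m$ be real functions on a set $X$. As in [1], the S-procedure is called favorable if the first of the following relations implies the second:

$$F\geqslant 0 \quad\text{wherever}\quad G_1\geqslant 0,\dots,G_m\geqslant 0, \tag{0.1}$$

$$\exists\,\tau_j\geqslant 0:\quad F-\sum_{j=1}^m\tau_jG_j\geqslant 0\quad\text{on } X. \tag{0.2}$$

Any constraint may be replaced by an equality, in which case its multiplier may have either sign. Theorem 8 of [1] concerns regular systems of quadratic or Hermitian equality constraints. If the S-procedure is favorable for every form $F$, then the system has the following property.

(Z) Every form that vanishes at the common zeros of $G_1,\dots,G_m$ is a linear combination of $G_1,\dots,G_m$.

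This gives (Z) for one real form and for two Hermitian forms. For two real forms (Z) can already fail [1, Paragraph 6, Example 4]. A related question on the common zeros of two real forms of large rank was studied by Müller [2]. We ask how indefinite the combinations of $m$ forms must be to guarantee (Z). For bilinear forms we find the answer to within an additive constant.

Let $G_j(x,y)=y^{T}B_jx$, where the real matrices $B_j$ are linearly independent. Let $L$ be their span, and let $r(L)$ be the least rank of a nonzero matrix in $L$. This is also the least number of negative squares of a nontrivial combination of the $G_j$. A form $y^TAx$ vanishes at the common zeros exactly when

$$Ax\in Lx=\{Bx: B\in L\}\quad\text{for every } x. \tag{0.3}$$

The space $L$ is called reflexive if (0.3) forces $A\in L$. The link between reflexivity and rank goes back to Larson [3]. Meshulam and Šemrl proved that a nonreflexive space has $r(L)\leqslant 2m-2$ over any sufficiently large field [4], and $r(L)\leqslant m$ over an algebraically closed field [5]. They conjectured that the latter bound does not need algebraic closure. De Seguins Pazzis [6] disproved this, and used division algebras to construct spaces with $r(L)=2m-2$.

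Our main result, Theorem 2, is that a nonreflexive real space of any dimension $m$ satisfies

$$r(L)\leqslant m+7. \tag{0.4}$$

Equality occurs for $m=9$, and for every $m\geqslant 2$ there is a nonreflexive space with $r(L)\geqslant m$. Thus over the reals the coefficient 2 of the known bound drops to 1, and the best additive constant is exactly 7.

Consequently, when $r(L)\geqslant m+8$, bilinear constraints have property (Z), and the S-procedure is favorable for every bilinear $F$. We also deduce that a quadratic form which is a function of $m$ others is a linear function of them, provided every nontrivial combination of those $m$ forms has rank at least $m+8$. In none of these statements can 8 be replaced by 7.

Paragraph 1 treats arbitrary real quadratic forms. There we obtain only the weaker statement that, for $m\geqslant2$, $2m-1$ negative squares suffice for (Z). This is exact for $m=2,3,5,9$, but for large $m$ it is about twice our lower bound. Paragraph 2 describes an operation that lowers $m$ without lowering $r(L)-m$, and Paragraph 3 uses it to prove (0.4). Paragraph 4 gives the duality theorem and the other consequences. The examples are in Paragraph 5. All spaces are finite dimensional, and are real unless the contrary is stated.

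## §1. Common Zeros of Arbitrary Quadratic Forms

Let $G=(G_1,\dots,G_m)$ be a system of quadratic forms on $\mathbf R^n$. Write $\lambda G=\sum\lambda_jG_j$, and let $\iota(G)$ be the least number of negative squares of $\lambda G$ over $\lambda\ne0$. The symmetric bilinear form of $F$ is denoted by $F(\cdot,\cdot)$.

A common zero $x$ is called regular if the functionals $G_j(x,\cdot)$ are linearly independent. The regular zeros form a manifold $Z^0$. Its tangent space $T_x=\{v:G(x,v)=0\}$ has codimension $m$. We use Agrachev's theorem that $Z^0\neq\varnothing$ whenever $\iota(G)\geqslant m$ [7, Chapter 20].

Suppose a smooth function $f$ vanishes on $Z^0$ near $x$. Differentiating twice along curves in $Z^0$, we find a unique $\lambda$ such that

$$d(f-\lambda G)_x=0,\qquad d^2(f-\lambda G)_x\big|_{T_x}=0. \tag{1.1}$$

**LEMMA 1.** If $\iota(G)\geqslant m+1$, then no nonempty open subset of $Z^0$ lies in a proper linear subspace.

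**Proof.** Otherwise (1.1) holds for a nonzero linear function $f$. Then $\lambda\neq0$, and $\lambda G$ vanishes on a subspace of codimension $m$. So $\lambda G$ has at most $m$ negative squares.

**THEOREM 1.** If $m\geqslant2$ and $\iota(G)\geqslant 2m-1$, then (Z) holds.

**Proof.** Let $F$ vanish at the common zeros. By (1.1), each $x\in Z^0$ has a multiplier $\tau(x)$, continuous in $x$, such that the form $S_x=F-\tau(x)G$ has $x$ in its kernel and vanishes on $T_x$. If $\tau$ is constant, then the kernel of $F-\tau G$ contains $Z^0$, and $F=\tau G$ by Lemma 1.

Suppose instead that $\lambda=\tau(x)-\tau(x')\ne0$. By Lemma 1 we may move $x'$ slightly so that also $G(x,x')\ne0$. Then $x\in T_x\setminus T_{x'}$ and $x'\in T_{x'}\setminus T_x$. Hence

$$N=(T_x\cap T_{x'})+\mathbf Rx+\mathbf Rx'$$

has codimension at most $2m-2$.

The form $\lambda G=S_{x'}-S_x$ vanishes on $T_x\cap T_{x'}$. The vectors $x,x'$ are isotropic for it and orthogonal to $T_x\cap T_{x'}$. Finally, $\lambda G(x,x')=S_{x'}(x,x')-S_x(x,x')=0$. So $\lambda G$ vanishes on $N$, contrary to $\iota(G)\geqslant2m-1$.

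## §2. Spaces of Operators. Localization at a Vector

Let $L\subset\operatorname{Hom}(U,W)$ be a subspace of dimension $m$, and put $r(0)=\infty$. A vector $x\in U$ is called separating for $L$ if the map $B\mapsto Bx$ is injective on $L$. The nonseparating vectors form an algebraic set. So if a subspace of $U$ contains one separating vector, the separating vectors are open and dense in it.

The following lemma is known (see [8]).

**LEMMA 2.** If $r(L)\geqslant m$, then the separating vectors are dense in $U$.

**Proof.** Choose $x$ with $\dim Lx$ maximal, and let $B_1x,\dots,B_sx$ be a basis of $Lx$. Suppose that $Bx=0$ for some nonzero $B\in L$, so that $s\leqslant m-1$. Since $\operatorname{rank}B\geqslant m$, there is a $v$ with $Bv\notin Lx$. For small $t\ne0$ the vectors $B_i(x+tv)$ and $Bv=t^{-1}B(x+tv)$ are independent. This contradicts the choice of $x$.

From now on let $r(L)\geqslant m+j$, where $j\geqslant1$. Fix $x\in U$, and put

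$$\Lambda=\{B\in L:Bx=0\},\qquad c=\dim\Lambda .$$

Let $\pi:W\to W/Lx$ be the quotient map. We call $L_x=\{\pi B:B\in\Lambda\}$ the localization of $L$ at $x$. It is the bilinear counterpart of the Hessian at a singular zero, which is used in [7]. Since $\dim Lx=m-c$, composition with $\pi$ lowers ranks by at most $m-c$. Therefore

$$\dim L_x=c,\qquad r(L_x)\geqslant c+j. \tag{2.1}$$

By Lemma 2 the vectors $v$ separating for $L_x$ are dense in $U$. Take such a $v$, write $L=M\oplus\Lambda$, and define

$$\Psi_t:M\oplus\Lambda\to W,\qquad \Psi_t(C,D)=C(x+tv)+Dv. \tag{2.2}$$

The map $\Psi_0$ is injective. Indeed, $Cx+Dv=0$ gives $\pi Dv=0$, hence $D=0$, and then $C=0$. So $\Psi_t$ is injective for small $t$. For $t\ne0$ its image is $L(x+tv)$, because $D(x+tv)=tDv$. Thus $x+tv$ is separating for $L$ when $t\neq0$ is small, and in the Grassmannian

$$L(x+tv)\to Lx+\Lambda v\quad\text{as } t\to0. \tag{2.3}$$

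**LEMMA 3.** Let $r(L)\geqslant m+1$, and let $Ax\in Lx$ for a dense set of vectors $x$. Then:

(a) $Ax\in Lx$ for every $x\in U$;

(b) if $P\in A+L$ and $Px=0$, then $\pi Pv\in L_xv$ for every $v\in U$.

**Proof.** On the open set of separating vectors, $Lx$ depends continuously on $x$. So $Ax\in Lx$ for all separating $x$.

Now let $x$ be arbitrary, and put $w=\pi Ax$. By (2.3), $w\in L_xv$ for every $v$ separating for $L_x$. Suppose $w\ne0$, so that $c\geqslant1$. Compose $L_x$ with the quotient by $\mathbf Rw$. By (2.1) the resulting space has dimension $c$ and minimal rank at least $c$, so it has a separating vector $v$. This $v$ is separating for $L_x$, and $L_xv\cap\mathbf Rw=0$. The contradiction proves (a).

In (b) we have $Pv=t^{-1}P(x+tv)\in L(x+tv)$. By (2.3), $\pi Pv\in L_xv$ for a dense set of $v$. It remains to apply (a) to $L_x$, which is allowed by (2.1).

## §3. The Minimal Rank of a Nonreflexive Real Space

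Call $(L,A)$ an exceptional pair if (0.3) holds and $A\notin L$. Its dimension is $\dim L$, and its excess is $r(L)-\dim L$. Condition (0.3) says that $y(Ax)=0$ whenever $y\in W^*$ annihilates $Lx$. This is symmetric in $x$ and $y$. Hence the transposed pair $(L^T,A^T)$ is also exceptional, with the same dimension and excess.

Write a positive integer as $e=2^{4\alpha+\beta}e_0$, with $e_0$ odd and $0\leqslant\beta\leqslant3$. Its Radon–Hurwitz number is $\rho(e)=8\alpha+2^\beta$.

**LEMMA 4** (Adams, Lax, and Phillips [9]). A linear space of real $e\times e$ matrices whose nonzero members are all invertible has dimension at most $\rho(e)$.

The next proposition says that a smallest exceptional pair acts between spaces whose dimensions barely exceed $m$. Its proof extracts a nonsingular bilinear map from a fiber of a map with linear fibers. This device is familiar from the work of Ferus on totally geodesic foliations [10] and of Yiu on quadratic maps between spheres [11].

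**Proposition 1.** Let $j\geqslant1$. Suppose that exceptional pairs of excess at least $j$ exist, and let $m$ be their least dimension. Then there are such a pair of dimension $m$, acting from $U$ to $W$, and an integer $e$ for which

$$1\leqslant e\leqslant m-1,\qquad \dim U\leqslant e+\rho(e),\qquad \dim W\leqslant e+\rho(e). \tag{3.1}$$

**Proof.** Take such a pair of dimension $m$; clearly $m\geqslant1$. By (0.3), $A$ vanishes on the common kernel of $L$, and its image lies in the sum of the images of the members of $L$. Factor out the first subspace and replace $W$ by the second. No rank changes, and now neither $L$ nor $L^T$ has a nonzero common kernel.

Since $r(L)>m$, we have two facts:

(i) Two members of $A+L$ whose images lie in one subspace of dimension at most $m$ are equal.

(ii) The set $\{P\in A+L:\operatorname{rank}P\leqslant m\}$ is bounded. Otherwise a limit of matrices $P/\|P\|$ would be a nonzero member of $L$ of rank at most $m$.

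*1. A distinguished operator at each vector.* Let $x\ne0$, so that $\dim L_x<m$. Choose $P\in A+L$ with $Px=0$. By Lemma 3(b), the pair $(L_x,\pi P)$ satisfies (0.3). By (2.1) and the minimality of $m$ it is not exceptional, so $\pi P\in L_x$. Subtracting a member of $\Lambda$ from $P$, we obtain an operator $P(x)$ such that

$$P(x)\in A+L,\qquad P(x)x=0,\qquad \operatorname{Im}P(x)\subset Lx. \tag{3.2}$$

It is unique by (i). If $x$ is separating, the first two conditions already determine it.

*2. The map $P(\cdot)$ is continuous on $U\setminus\{0\}$.* Let $x_i\to x\ne0$. By (ii) it suffices to show that any limit point $P'$ of the sequence $P(x_i)$ equals $P(x)$. Choose $m$-dimensional subspaces $E_i\supset Lx_i$, and pass to a subsequence along which $P(x_i)\to P'$ and $E_i\to E$. Then $E$ contains both $\operatorname{Im}P'$ and $Lx$. So $P'=P(x)$ by (i).

*3. The bound on $\dim U$.* Let $e$ be the largest rank of the operators $P(x)$. We have $e\leqslant m$ by (3.2), and $e\geqslant1$ because $A\notin L$. By continuity and Lemma 2, the rank $e$ is attained at a separating vector $x_0$. Put

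$$P_0=P(x_0),\qquad V=\ker P_0,\qquad T=\{B\in L:BV\subset\operatorname{Im}P_0\}.$$

The subspace $V$ contains $x_0$, so separating vectors are dense in it. At each of them $P(x)=P_0$. By continuity, $P(x)=P_0$ for all nonzero $x\in V$. Moreover, $B\mapsto Bx_0$ embeds $T$ in $\operatorname{Im}P_0$, so $\dim T\leqslant e$. We claim that

$$Tx=\operatorname{Im}P_0\quad\text{for every nonzero } x\in V, \tag{3.3}$$

whether or not $x$ is separating.

Fix such an $x$, and let $v$ be separating for $L_x$. For small $t\ne0$ write

$$P(x+tv)=P_0+tC_t+D_t,\qquad C_t\in M,\quad D_t\in\Lambda .$$

Apply both sides to $x+tv$ and divide by $t$. In the notation (2.2) this gives $\Psi_t(C_t,D_t)=-P_0v$. Since $\Psi_t$ is injective near $t=0$, we have, for any choice of Euclidean structures,

$$(C_t,D_t)=-(\Psi_t^*\Psi_t)^{-1}\Psi_t^*P_0v .$$

The right side is smooth at $t=0$. Hence $\gamma(t)=P(x+tv)$ agrees with a smooth curve for $t\ne0$, and by step 2 also for $t=0$.

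Let $B=\gamma'(0)\in L$. Differentiating $\gamma(t)(x+tv)=0$ gives $Bx=-P_0v$. If some $w\in V$ had $Bw\notin\operatorname{Im}P_0$, then $\gamma(t)$ would have rank at least $e+1$ for small $t\ne0$, because $t^{-1}\gamma(t)w\to Bw$. This is excluded by the definition of $e$. So $B\in T$, and $P_0v\in Tx$. The vectors $v$ are dense in $U$, and (3.3) follows.

Thus $\dim T=e$, and each nonzero $x\in V$ defines an isomorphism $B\mapsto Bx$ of $T$ onto $\operatorname{Im}P_0$, depending linearly on $x$. By Lemma 4, $\dim V\leqslant\rho(e)$. Therefore $\dim U\leqslant e+\rho(e)$.

*4. We have $e\ne m$.* Near $x_0$ the map $P(\cdot)$ is smooth. Its differential at $x_0$ sends $v$ to the operator $B\in L$ with $Bx_0=-P_0v$. If $e=m$, then $\operatorname{Im}P_0=Lx_0$, so this differential maps onto $L$. The minors of order $m+1$ then vanish on an open subset of $A+L$, and hence on all of it. This contradicts (ii).

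*5. The bound on $\dim W$.* Steps 1–4 apply to the transposed pair. They give operators $P^\sharp(y)\in A+L$, for $y\in W^*\setminus\{0\}$, with $\operatorname{Im}P^\sharp(y)^T\subset L^Ty$. If $e^\sharp$ is their largest rank, then $\dim W\leqslant e^\sharp+\rho(e^\sharp)$.

Since $\dim W\geqslant r(L)>m$, some $y\ne0$ annihilates $Lx_0$. Every functional in $L^Ty$ then vanishes at $x_0$, so $P^\sharp(y)x_0=0$. As $x_0$ is separating, $P^\sharp(y)=P_0$. Hence $e\leqslant e^\sharp$, and by symmetry $e=e^\sharp$. The proposition is proved.

The bound on $\dim U$ alone limits the excess to $O(\log m)$. The two bounds together allow us to reach a constant, by a parity argument of the kind used in [12].

**LEMMA 5.** Let $b,d,e$ be positive integers. Suppose that $2^\nu$ divides $e$ and that $b+d\leqslant2^\nu$. Then every space of real $(e+b)\times(e+d)$ matrices of dimension at least $bd+1$ contains a nonzero matrix of rank at most $e$.

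**Proof.** The complex matrices of this size with rank at most $e$ form a projective variety of codimension $bd$. By Giambelli's formula [13, Section 14.4], its degree is

$$\prod_{i=0}^{b-1}\frac{i!\,(e+d+i)!}{(e+i)!\,(d+i)!}=\prod_{i=0}^{b-1}\prod_{k=1}^{d}\frac{e+i+k}{i+k}.$$

Here $0<i+k<2^\nu$, so $e+i+k$ and $i+k$ are divisible by the same power of 2. The degree is therefore odd.

A generic real projective subspace of dimension $bd$ meets the variety in an odd number of points. Complex conjugation permutes these points, so one of them is real. By compactness, every real projective subspace of dimension $bd$ contains a real point of the variety.

**THEOREM 2.** Let $L$ be an $m$-dimensional space of real matrices with $r(L)\geqslant m+8$. If $Ax\in Lx$ for a dense set of vectors $x$, then $A\in L$. In particular, every nonreflexive real space satisfies (0.4).

**Proof.** By Lemma 3(a), a counterexample is an exceptional pair of excess at least 8. Replace it by the pair given by Proposition 1 for $j=8$, and again write $m$ for its dimension. Then $r(L)\geqslant m+8\geqslant e+9$. Hence

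$$\dim U=e+d,\quad \dim W=e+8+b,\qquad 9\leqslant d\leqslant\rho(e),\quad 1\leqslant b\leqslant\rho(e)-8 .$$

Let $2^\nu$ be the largest power of 2 dividing $e$, and write $\rho=\rho(e)$. Since $\rho\geqslant9$, we have $\nu\geqslant4$. From $\rho\leqslant2\nu+2$ we get

$$b+d\leqslant2\rho-8\leqslant4\nu-4\leqslant2^\nu .$$

Moreover, $\rho(\rho-8)\leqslant2^\nu$. Indeed, for $\nu=4,5,6$ the left side equals $9,20,48$, and for $\nu\geqslant7$ it is at most $(2\nu+2)(2\nu-6)\leqslant2^\nu$. Thus

$$bd\leqslant2^\nu\leqslant e\leqslant m-1 .$$

Delete the last eight rows from every matrix in $L$. A nonzero matrix keeps rank at least $e+1$. We obtain a space of $(e+b)\times(e+d)$ matrices of dimension $m\geqslant bd+1$ with no nonzero member of rank at most $e$. This contradicts Lemma 5.

**Remark.** The inequalities (3.1) give $\rho(e)\geqslant j+1$. So an excess of at least 1, 2, or 4 requires $m\geqslant3$, $m\geqslant5$, or $m\geqslant9$, respectively. Example 1 below shows that each of these dimensions is exact.

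## §4. The S-Procedure and Duality. Applications

In Theorems 3 and 4, $X=\mathbf R^n\times\mathbf R^p$ and

$$G_j(x,y)=y^TB_jx+q_j(x),\qquad j=1,\dots,m. \tag{4.1}$$

We assume that

$$\operatorname{rank}\sum_{j=1}^m\lambda_jB_j\geqslant m+8\quad\text{for all }\lambda\in\mathbf R^m\setminus\{0\}. \tag{4.2}$$

Let $L$ be the span of the $B_j$. By Lemma 2 its separating vectors are dense. For a separating $x$, the affine map $y\mapsto G(x,y)$ is onto $\mathbf R^m$. In particular, the regularity conditions (1.7) and (1.8) of [1] hold automatically.

**THEOREM 3.** Assume (4.1) and (4.2). Let $F(x,y)=y^TAx+q(x)$, and let $q,q_1,\dots,q_m$ be continuous. Then the S-procedure for the inequality $F\geqslant0$ is favorable, for any combination of equality and inequality constraints. Moreover,

$$\inf_{G_1\geqslant0,\dots,G_m\geqslant0}F=\sup_{\tau\geqslant0}\ \inf_X\Big[F-\sum_{j=1}^m\tau_jG_j\Big], \tag{4.3}$$

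and the upper bound is attained when it is finite. The same holds with equality constraints and unrestricted multipliers.

**Proof.** Let $F\geqslant0$ on the feasible set, and let $x$ be separating. The set $\{y:G(x,y)=0\}$ is a nonempty affine subspace parallel to $(Lx)^\perp$. The affine function $F(x,\cdot)$ is bounded below on it, and hence constant. So $Ax\in Lx$.

By Theorem 2, $A=\sum\tau_jB_j$ for some $\tau$. Therefore

$$F(x,y)=S(x)+\sum_{j=1}^m\tau_jG_j(x,y),\qquad S=q-\sum_{j=1}^m\tau_jq_j .$$

For a separating $x$, choose $y$ with $G(x,y)=0$. This gives $S(x)\geqslant0$, and by continuity $S\geqslant0$ everywhere. If the $j$th constraint is an inequality, let $G_j(x,y)\to+\infty$ with $x$ fixed and the other constraints held at zero. This gives $\tau_j\geqslant0$, and (0.2) is proved.

The right side of (4.3) never exceeds the left side $v$, and $v<+\infty$. If $v$ is finite, apply what has been proved to $F-v$, as in Theorem 5 of [1].

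**THEOREM 4.** Assume (4.1) and (4.2), and let the $q_j$ be quadratic forms. Then (Z) holds: any quadratic form on $X$ that vanishes at the common zeros of the $G_j$ is a linear combination of them.

**Proof.** Every point $(0,y)$ is a common zero, so such a form is $F=y^TAx+q(x)$. As in the preceding proof, $F=S(x)+\sum\tau_jG_j$. Now $S(x)=0$ for all separating $x$, so $S=0$.

The next theorem concerns quadratic forms with no special structure. In the geometric language of [1], it says that the image of $x\mapsto(Q_1(x),\dots,Q_m(x),F(x))$ can be a graph over the first $m$ coordinates only if it lies in a hyperplane.

**THEOREM 5.** Let $Q_1,\dots,Q_m$ be real quadratic forms, every nontrivial linear combination of which has rank at least $m+8$. Suppose a quadratic form $F$ satisfies $F=\varphi(Q_1,\dots,Q_m)$ for some function $\varphi$. Then $F$ is a linear combination of the $Q_j$.

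**Proof.** If $Q_j(x,y)=0$ for all $j$, then $Q_j(x+y)=Q_j(x-y)$ for all $j$. Hence $F(x+y)=F(x-y)$, that is, $F(x,y)=0$. The matrices of the forms therefore satisfy (0.3), and Theorem 2 applies.

**Remark.** An Hermitian form is a real quadratic form on the underlying real space, with its rank and its number of negative squares doubled. So for Hermitian forms Theorem 1 holds with $m$ negative squares, and Theorem 5 holds with rank at least $m/2+4$. We do not claim that these numbers are exact.

## §5. Counterexamples

All our examples come from one construction. Let $f:\mathbf R^s\times\mathbf R^k\to\mathbf R^k$ be a bilinear map with $|f(a,z)|=|a||z|$. Let $\Phi$ be a vector-valued bilinear map on $\mathbf R^k\times\mathbf R^k$ such that

$$\text{for } z\ne0:\qquad \Phi(u,z)=0\iff u\in f(\mathbf R^s,z). \tag{5.1}$$

For $x=(a,z)\in\mathbf R^{s+k}$, consider the Hopf map

$$h(x)=\big(|a|^2-|z|^2,\ 2f(a,z)\big)\in\mathbf R^{k+1},\qquad |h(x)|=|x|^2 .$$

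For $\lambda=(t,u)\in\mathbf R\times\mathbf R^k$, let $H(\lambda)$ be the symmetric matrix of the form $\langle\lambda,h(x)\rangle$. Define

$$B(\lambda)x=\big(H(\lambda)x,\ \Phi(u,z)\big),\qquad Ax=(x,0),\qquad L=\{B(\lambda):\lambda\in\mathbf R^{k+1}\}.$$

**Proposition 2.** The pair $(L,A)$ is exceptional, with $m=k+1$ and $r(L)=k+s=m+s-1$.

**Proof.** Differentiating $|h(x)|^2=|x|^4$ gives $H(h(x))x=|x|^2x$. Together with (5.1), this yields

$$Ax=B(\sigma(x))x,\qquad \sigma(x)=h(x)/|x|^2,\quad |\sigma(x)|=1 \qquad (x\neq0). \tag{5.2}$$

So (0.3) holds. If $H(t,u)$ were the identity, the vectors $(a,0)$ would give $t=1$ and the vectors $(0,z)$ would give $t=-1$. Hence $A\notin L$.

It remains to show that $B(\lambda)$ is injective for $\lambda\ne0$. Let $B(t,u)x=0$ with $x=(a,z)\ne0$. Then $x$ is a critical point of

$$t(|a|^2-|z|^2)+2\langle u,f(a,z)\rangle .$$

The derivative along $(a,-z)$ equals $2t|x|^2$, so $t=0$. It follows that $u$ is orthogonal to both $f(a,\mathbf R^k)$ and $f(\mathbf R^s,z)$. If $a\ne0$, the first of these spaces is all of $\mathbf R^k$. If $z\ne0$, the second contains $u$, by (5.1). In either case $u=0$, and the proposition is proved.

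Write $B(\lambda)=\sum\lambda_jB_j$, and put $G_j=y^TB_jx$ and $F=y^TAx$. Every nonzero $x$ is separating, so the constraints are regular. By (5.2), $F=\sum\sigma_j(x)G_j$ for $x\neq0$. Thus $F$ vanishes at the common zeros, and (Z) fails.

The form $F+\sum G_j=\sum(1+\sigma_j(x))G_j$ satisfies (0.1). For every $\tau$ its Lagrange function is a nonzero bilinear form, which is unbounded below. The S-procedure is therefore unfavorable, with equality or inequality constraints, and the two sides of (4.3) are $0$ and $-\infty$.

**Example 1.** Let $s=k\in\{1,2,4,8\}$. Let $f$ be multiplication of real numbers, complex numbers, quaternions, or octonions, and let $\Phi=0$. We obtain

$$(m,r(L))=(2,2),\ (3,4),\ (5,8),\ (9,16).$$

These are division-algebra examples of the kind found in [6], and we do not claim them as new.

The last one shows that 8 cannot be replaced by 7 in Theorems 2–4. The same is true of Theorem 5, since $|x|^2=|h(x)|$ is a nonlinear function of nine forms whose nontrivial combinations all have rank 16. In all four cases $\iota(G)=2m-2$, so Theorem 1 is exact for $m=2,3,5,9$.

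**Example 2.** With $\Phi\ne0$ we obtain three infinite series. Regard $z$ and $u$ as columns of length $l\geqslant1$, and put $f(a,z)=za$.

| $z,u$ | $a$ | $\Phi(u,z)$ | $m$ | $r(L)$ |
|---|---|---|---|---|
| real | real | $uz^T-zu^T$ | $l+1$ | $m$ |
| complex | complex | $uz^T-zu^T$ | $2l+1$ | $m+1$ |
| quaternionic | imaginary quaternion | $uz^*+zu^*$ | $4l+1$ | $m+2$ |

In the first two rows, (5.1) is the usual test for proportionality. In the third, $u=za$ gives $\Phi(u,z)=z(a+\bar a)z^*$, which vanishes exactly when $a$ is imaginary. Conversely, multiplying $\Phi(u,z)=0$ on the right by $z$ gives $u=-z(u^*z)/|z|^2$, so $u$ has the form $za$. Thus (5.1) holds here too.

Let $R(m)$ be the largest minimal rank of a nonreflexive $m$-dimensional real space. Theorem 2, the remark following it, and the two examples give our final statement.

**COROLLARY.** For every $m\geqslant2$,

$$m\leqslant R(m)\leqslant m+7 .$$

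Moreover, $R(m)\geqslant m+1$ for odd $m$, and $R(m)\geqslant m+2$ for $m\equiv1\pmod 4$. Finally, $R(2)=2$, $R(3)=4$, $R(5)=8$, and $R(9)=16$.

Two questions remain open. We do not know whether $R(m)\leqslant m+2$ for all large $m$. Nor do we know whether $\iota(G)\geqslant m+8$ implies (Z) for arbitrary quadratic forms. For these, Theorem 1 and Example 2 show only that the least sufficient number of negative squares lies between $m+1$ and $2m-1$.

## LITERATURE CITED

1. A. L. Fradkov, "Duality theorems for certain nonconvex extremal problems," Sibirsk. Mat. Zh., 14, No. 2, 357–383 (1973).
2. D. Müller, "Local solvability of linear differential operators with double characteristics. I. Necessary conditions," Math. Ann., 340, 23–75 (2008).
3. D. R. Larson, "Reflexivity, algebraic reflexivity and linear interpolation," Amer. J. Math., 110, 283–299 (1988).
4. R. Meshulam and P. Šemrl, "Locally linearly dependent operators and reflexivity of operator spaces," Linear Algebra Appl., 383, 143–150 (2004).
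5. R. Meshulam and P. Šemrl, "Minimal rank and reflexivity of operator spaces," Proc. Amer. Math. Soc., 135, 1839–1842 (2007).
6. C. de Seguins Pazzis, "Local linear dependence seen through duality I," J. Pure Appl. Algebra, 219, 2144–2188 (2015); arXiv:1306.1845.
7. A. A. Agrachev and Yu. L. Sachkov, Control Theory from the Geometric Viewpoint, Springer, Berlin (2004).
8. M. Brešar and P. Šemrl, "On locally linearly dependent operators and derivations," Trans. Amer. Math. Soc., 351, 1257–1275 (1999).
9. J. F. Adams, P. D. Lax, and R. S. Phillips, "On matrices whose real linear combinations are nonsingular," Proc. Amer. Math. Soc., 16, 318–322 (1965).
10. D. Ferus, "Totally geodesic foliations," Math. Ann., 188, 313–316 (1970).
11. P. Y. H. Yiu, "Quadratic forms between spheres and the non-existence of sums of squares formulae," Math. Proc. Cambridge Philos. Soc., 100, 493–504 (1986).
12. D. Falikman, S. Friedland, and R. Loewy, "On spaces of matrices containing a nonzero matrix of bounded rank," Pacific J. Math., 207, 157–176 (2002).
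13. W. Fulton, Intersection Theory, 2nd ed., Springer, Berlin (1998).
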